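# A SHORT CONVERGENCE PROOF FOR SAMPLE PATH BASED OPTIMIZATION OF MARKOV REWARD PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fang, Chen and Cao gave two recursive algorithms that optimize a Markov reward process along one sample path. One uses simultaneous perturbations, and the other uses stored estimates of the potentials. We give a short, self-contained proof of their main theorem, the convergence of the second algorithm. The idea is that a weighted average of the stored data nearly solves a fixed triangular linear system, whose solution yields the gradient. The first algorithm is covered by the same deterministic lemma. The original statements need corrections. In particular, the original proof asserts a moment bound that can fail, and we show that the conclusion can fail with it. We prove convergence under that bound, and also without it when a truncation clears all stored data.

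**KeyWords:** Markov reward processes, stochastic approximation, potential, expanding truncations, weighted averaging.

## INTRODUCTION

A parameterized policy for a Markov decision problem can be improved while the system runs, by estimating the gradient of the average reward from regenerative cycles ([6,10]). Fang, Chen and Cao [6] proposed one such method based on randomized differences ([5,12]) and another based on potentials ([2]). The analysis of the second method meets two difficulties:

1. *Memory.* The potential of a state is re-estimated only when that state is visited. The gradient estimate therefore contains data of unbounded age, collected under earlier parameters.
2. *Stability.* The truncation bounds grow to infinity, so boundedness of the iterates has to be proved.

In [6] the memory is treated by a tail estimate based on cycle decomposition, a Lipschitz estimate for taboo probabilities, and a decomposition of the error whose coefficients move with the parameter. Stability and convergence are then quoted from a general theorem of Chen [3]. Later theorems for Markovian noise ([1,7]) go through the Poisson equation of the noise, and assume Hölder regularity and compact level sets. Lelong [9] has a short proof for expanding truncations, but it requires a unique root and a locally convergent noise series.

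We fix one parameter value and sum the recursion over a stretch of time spent near it. One summation by parts gives a linear system with constant coefficients, and solving it shows that the iterates leave the neighborhood downhill. No tail estimate, Lipschitz estimate or general theorem of stochastic approximation is needed. Beyond the strong Markov property, the convergence proofs use only Kac's formula and the convergence of $L^2$-bounded martingales.

Several ingredients are known. The crossing argument in Lemma 1 is a reduced form of Chen's trajectory-subsequence method [4]. Local and weighted averaging are classical ([8,13]). The gradient formula is that of [2]. The conditional mean of a stored estimate, and a telescoping of these estimates, appear in [6]. Restarting the noise state together with the parameter is done in [1,7].

Section II contains the statements and their relation to [6]. Section III contains the proofs and a counterexample, and Section IV concludes.

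## II. MAIN RESULTS

Let $\{x_n\}$ be a Markov chain whose transition law depends on $\theta\in\mathbb R^d$, with reward $f(x,\theta)$. As in [6], assume the following for every $\theta$.

**C)** The chain is irreducible and positive Harris recurrent with invariant probability $\mu_\theta$, the function $f(\cdot,\theta)$ is $\mu_\theta$-integrable, and a fixed state $\alpha$ is reached a.s. from every state.

Let $x_0=\alpha$, and let $0=t_0<t_1<\cdots$ be the visits to $\alpha$. *Cycle $k$* consists of the times $t_k\le n<t_{k+1}$. If $\tau(\theta)$ is the mean cycle length, Kac's formula [11, Ch. 10] states that

$$E_\theta\sum_{n=0}^{t_1-1}\phi(x_n)=\tau(\theta)\int\phi\,d\mu_\theta,\qquad \phi\in L^1(\mu_\theta).\tag{1}$$

The function to be minimized is $\eta(\theta)=\int f(\cdot,\theta)\,d\mu_\theta$. Fix $\theta_0$, $\theta^*$, steps $a_k>0$ and positive bounds $M_k\uparrow\infty$. Starting from $\sigma_0=0$, the algorithm is

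$$(\theta_{k+1},\sigma_{k+1})=\begin{cases}(\theta_k+a_ky_{k+1},\ \sigma_k),&\text{if }\|\theta_k+a_ky_{k+1}\|\le M_{\sigma_k},\\ (\theta^*,\ \sigma_k+1),&\text{otherwise.}\end{cases}\tag{2}$$

In the second case step $k$ is *truncated*. Put $J=\{\theta:\nabla\eta(\theta)=0\}$. We use two conditions.

**H1)** $\eta$ is continuously differentiable.

**H2)** $\eta(\theta^*)<\min_{\|\theta\|=h_0}\eta(\theta)$ for some $h_0>\|\theta^*\|$, and $\eta(J)$ has empty interior.

In [6], $\nabla\eta$ is required to be locally Lipschitz and $\eta(J)$ to be nowhere dense. The inequality $h_0>\|\theta^*\|$ is left implicit there.

### 2.1 Simultaneous perturbation approach

Let the vectors $\Delta_k$ be drawn independently of the past, with i.i.d. components such that $\Delta_k^i$ and $1/\Delta_k^i$ are bounded and $E(1/\Delta_k^i)=0$. Their law does not depend on $k$. Write $\Delta_k^{-1}$ for the vector of reciprocals.

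Run cycle $2k$ under $\theta_k$ and cycle $2k+1$ under $\theta_k^+=\theta_k+c_k\Delta_k$. If their lengths are $u,u^+$ and their total rewards are $r,r^+$, set

$$y_{k+1}=\frac{u^+r-u\,r^+}{2c_k}\,\Delta_k^{-1}.\tag{3}$$

**Theorem 1.** Assume C), H1) and H2). Suppose that $\tau$ is continuous and that the length and total reward of a cycle have second moments locally bounded in $\theta$. If $0<c_k\to0$, $\sum a_k=\infty$ and $\sum a_k^2/c_k^2<\infty$, then (2)–(3) give $\operatorname{dist}(\theta_k,J)\to0$ a.s.

**Remark 1.** The two assumptions on cycles are not listed in [6]. We add them to justify the expansion and the noise estimate sketched there.

Some moment assumption beyond C) is necessary. Let the chain alternate between $\alpha=0$ and independent integers $X$ with $P(X\ge t)=t^{-5/4}$, $t=1,2,\dots$. Take $f=x+\theta^2$, $\theta^*\ne0$, $\Delta_k=\pm1$, $a_k=1/(k+1)$ and $c_k=a_k^{1/4}$. Then
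$$a_ky_{k+1}=\pm a_k^{3/4}(X_{2k}-X_{2k+1})+O(a_k(1+|\theta_k|)).$$
By the Borel–Cantelli lemma, the first term exceeds $1$ in modulus infinitely often. Hence $\theta_k$ does not approach $J=\{0\}$.

### 2.2 Potential based recursive method

Now let the state space be finite. Suppose that $P(\theta)=(p_{ij}(\theta))$ is irreducible for every $\theta$, and that $p_{ij}$ and $f(i,\cdot)$ are continuously differentiable. Then C) and H1) hold. Cycle $k$ is run under $\theta_k$.

The algorithm keeps a *memory* $z_k=(u_k,r_k,(\hat d_k(j))_{j\ne\alpha})$, with $z_0$ fixed. It holds the length and total reward of the preceding cycle, and the estimates of the scaled potentials. Set

$$y_{k+1}=-\sum_{n=t_k}^{t_{k+1}-1}\Big[\sum_{j\ne\alpha}\nabla p_{x_nj}(\theta_k)\,\hat d_k(j)+u_k\nabla f(x_n,\theta_k)\Big].\tag{4}$$

Cycle $k$ produces a new vector $z'_{k+1}=(u',r',\hat d')$. Here $u'$ and $r'$ are its length and total reward, and

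$$\hat d'(j)=\begin{cases}\displaystyle\sum_{n=t}^{t_{k+1}-1}[u_kf(x_n,\theta_k)-r_k],&\text{if cycle $k$ first visits $j$ at time $t$},\\ \hat d_k(j),&\text{if cycle $k$ does not visit $j$}.\end{cases}\tag{5}$$

If step $k$ is not truncated, $z_{k+1}=z'_{k+1}$. At a truncation we consider two rules. The *partial reset*, which is the rule of [6], obtains $z_{k+1}$ from $z'_{k+1}$ by setting to zero the estimates of the states not visited in cycle $k$. The *full reset* puts $z_{k+1}=0$.

**Theorem 2.** Assume H2), $\sum a_k=\infty$, $\sum a_k^2<\infty$ and $a_{k+1}-a_k=o(a_k)$.

(a) With either reset, $\operatorname{dist}(\theta_k,J)\to0$ a.s. on the event that there are finitely many truncations.

(b) With the full reset, this event has probability one. With the partial reset, it has probability one provided that

$$\sup_kE\big[\|z_k\|^2\,1_{\{\|\theta_k\|\le h_0\}}\big]<\infty.\tag{6}$$

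**Remark 2.** There are three differences from the printed Theorem 2 of [6].

* Formulas (8)–(10) there contain misprints, and we read them as the computation in Lemma 3 there requires. Both $u_k$ and $r_k$ come from the preceding cycle, the sum stops before the return to $\alpha$, and old estimates are kept when there is no truncation.
* The term with $\nabla f$ in (4) is absent in [6]. It vanishes if $f$ does not depend on $\theta$, and is needed otherwise. Without it, a constant $P$ and $f=\|\theta\|^2$ give $y_k\equiv0$.
* The proof in [6] asserts (6), for the coordinates $\hat d_k(j)$, as a consequence of the other hypotheses. The example in Section III shows that both this assertion and the unconditional conclusion are false for the partial reset. Remark 3 shows that the bound in the form asserted there suffices when $f$ does not depend on $\theta$.

If $\theta^*\notin J$, a path with infinitely many truncations cannot converge to $J$. Part (a) then identifies, up to a null set, exactly the paths on which the conclusion of [6] holds.

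## III. PROOFS

We use the sets of times

$$G_N=\{k:\|\theta_l\|\le N\text{ for all }l\le k\},\qquad N=1,2,\dots,$$

$$G^*=\{k:\|\theta_l\|\le h_0\text{ for all }l\le k\text{ with }\sigma_l=\sigma_k\}.$$

Let $G$ be one of them. A *block* is a finite interval $[n,m)\subset G$ with no truncated step. On a block, $\sum$ means $\sum_{k=n}^{m-1}$, and $T=\sum a_k$. The symbol $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $m$, on the path considered.

Call a path *regular on $G$* if it has the following two properties.

**R1)** $a_ky_{k+1}\to0$ as $k\to\infty$ in $G$.

**R2)** For each $\bar\theta$ there is $\beta>0$ such that, for every $\varepsilon>0$ and all sufficiently small $\delta>0$, the blocks on which $\|\theta_k-\bar\theta\|\le\delta$ satisfy

$$\|\theta_m-\theta_n+T\beta\nabla\eta(\bar\theta)\|\le\varepsilon T+o(1).\tag{7}$$

**Lemma 1.** Assume H1), H2) and $\sum_k a_k=\infty$.

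(i) A path that is regular on $G^*$ has finitely many truncations.

(ii) A path that has finitely many truncations and is regular on every $G_N$ satisfies $\operatorname{dist}(\theta_k,J)\to0$.

**Proof.** In (i) take $G=G^*$. In (ii) the path is bounded, so take a set $G=G_N$ that contains all times. By R1), $\theta_k+a_ky_{k+1}$ is bounded on $G$. Since $M_k\to\infty$, only finitely many steps in $G$ are truncated. Thus all late intervals in $G$ are blocks, and $\theta_{k+1}-\theta_k\to0$ along $G$.

*Descent.* Let $v=\nabla\eta(\bar\theta)\ne0$, and let $U$ be the closed ball of radius $\delta$ about $\bar\theta$. Take $\delta$ so small that (7) holds with $\varepsilon=\beta\|v\|/3$, and that
$$\eta(\bar\theta+w)\le\eta(\bar\theta)+v\cdot w+\tfrac14\|v\|\|w\|\quad\text{for }\|w\|\le2\delta.$$
Suppose that $\theta_n\to\bar\theta$ along a subsequence, and that from each such $n$ the times stay in $G$ while the iterates stay in $U$.

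By (7) and $\sum_k a_k=\infty$, the first exit time $m$ from $U$ is finite for large $n$. For $w=\theta_m-\bar\theta$ we have $\delta<\|w\|\le\delta+o(1)$, and (7) gives
$$\|w\|\le\tfrac43T\beta\|v\|+o(1),\qquad v\cdot w\le-\tfrac23T\beta\|v\|^2+o(1).$$
Hence $v\cdot w\le-\frac12\|v\|\|w\|+o(1)$, and

$$\eta(\theta_m)\le\eta(\bar\theta)-\tfrac14\delta\|v\|+o(1).\tag{8}$$

*No upcrossings.* Let $c<c'$. We claim that there are no arbitrarily late blocks with $\eta(\theta_n)\le c$ and $\eta(\theta_m)\ge c'$.

Suppose there are. By raising $c$ we may assume $c\notin\eta(J)$, and by shortening the blocks we may assume $\eta(\theta_k)>c$ for $n<k\le m$. Along a subsequence, $\theta_n$ and $\theta_{n+1}$ have a common limit $\bar\theta$. Then $\eta(\bar\theta)=c$, so $\bar\theta\notin J$. Choose $U$ as above with $\eta<c'$ on $U$. The path leaves $U$ at a time in $(n,m]$, and for large $n$, (8) gives $\eta<c$ at that time. This is a contradiction.

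(i) Suppose there are infinitely many truncations. Each restarts the path at $\theta^*$, and the following times belong to $G^*$ while $\|\theta_k\|\le h_0$. Late steps in $G^*$ are not truncated. So before its next truncation the path leaves this ball, at a point of norm $h_0+o(1)$. By H2), this produces arbitrarily late upcrossings of a fixed interval, which is impossible.

(ii) By the claim, the bounded sequence $\eta(\theta_k)$ converges. A limit point $\bar\theta\notin J$ of $\{\theta_k\}$ would then contradict (8). ■

Let $\mathcal F_k$ be the history before step $k$, and let $E_k=E(\cdot\mid\mathcal F_k)$. Note that $\{k\in G\}\in\mathcal F_k$. Suppose that $X_{k+1}$ is $\mathcal F_{k+1}$-measurable and $\sum_ka_k^2E[\|X_{k+1}\|^21_{\{k\in G\}}]<\infty$. Then, almost surely,

$$a_kX_{k+1}\to0\ \text{ along }G,\qquad \sum a_k(X_{k+1}-E_kX_{k+1})=o(1)\ \text{ on blocks}.\tag{9}$$

Indeed, $\sum_{k\in G}a_k^2\|X_{k+1}\|^2$ is a.s. finite, and the martingale with increments $a_k1_{\{k\in G\}}(X_{k+1}-E_kX_{k+1})$ is bounded in $L^2$, hence converges a.s.

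**Proof of Theorem 1.** Given $\mathcal F_k$ and $\Delta_k$, the two cycles in (3) are independent. So $E_k\|y_{k+1}\|^2=O(c_k^{-2})$ on $G$, and (9) applies to $y$. This gives R1). By (1),

$$E_ky_{k+1}=-\tfrac12E_k\Big[\tau(\theta_k)\tau(\theta_k^+)\,\frac{\eta(\theta_k^+)-\eta(\theta_k)}{c_k}\,\Delta_k^{-1}\Big].$$

By the mean value theorem and $E[\Delta_k^{-1}\Delta_k^{\mathsf T}]=I$, the right side tends to $-\frac12\tau(\bar\theta)^2\nabla\eta(\bar\theta)$ as $(\theta_k,c_k)\to(\bar\theta,0)$. Together with (9), this gives R2). Now apply Lemma 1. ■

For Theorem 2 we first compute the effect of one cycle.

**Lemma 2.** There are continuous matrix functions $A,C$ and a continuous vector function $b$, with $A$ invertible, such that

$$E_kz'_{k+1}-z_k=b(\theta_k)-A(\theta_k)z_k,\qquad E_ky_{k+1}=-C(\theta_k)z_k,\qquad CA^{-1}b=\tau^2\nabla\eta.\tag{10}$$

Moreover, for each $N>0$ there are a weighted $\ell^1$ norm $V$ and constants $0<\rho<1$ and $K$ such that, when $\|\theta_k\|\le N$,

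$$\big(E_kV(z'_{k+1})^2\big)^{1/2}\le\rho V(z_k)+K,\qquad E_k\|y_{k+1}\|^2\le KV(z_k)^2.\tag{11}$$

**Proof.** Let $\pi$ be the stationary row vector, $e$ the column of ones, and $Q$ the matrix $P$ with column $\alpha$ replaced by zeros. Irreducibility gives $Q^n\to0$, so
$$\Gamma=\sum_{n\ge0}Q^n=(I-Q)^{-1}$$
exists and is continuously differentiable in $\theta$. The entry $\Gamma_{ij}$ is the mean number of visits to $j$, starting from $i$, before the first positive time at $\alpha$. By (1), $\Gamma_{\alpha j}=\tau\pi_j>0$. A cycle therefore visits $j\neq\alpha$ with probability $\lambda_j=\Gamma_{\alpha j}/\Gamma_{jj}>0$.

By the strong Markov property, the coordinates of $E_kz'_{k+1}-z_k$ are

$$\tau-u_k,\qquad \tau\eta-r_k,\qquad \lambda_j\big[u_k(\Gamma f)_j-r_k(\Gamma e)_j-\hat d_k(j)\big].$$

With $\hat d_k(\alpha)=0$, (1) also gives $E_ky_{k+1}=-\tau\pi[(\nabla P)\hat d_k+u_k\nabla f]$. These formulas define $A$, $b$ and $C$. The matrix $A$ is triangular with diagonal entries $1,1,\lambda_j$, and

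$$A^{-1}b=\big(\tau,\ \tau\eta,\ (\tau g_j)_{j\ne\alpha}\big),\qquad\text{where } g=\Gamma(f-\eta e).$$

Since $g_\alpha=\tau\pi(f-\eta e)=0$, we have $(I-P)g=(I-Q)g=f-\eta e$. Differentiating and multiplying by $\pi$ gives $\nabla\eta=\pi[(\nabla P)g+\nabla f]$. This proves (10).

For (11), the cycle length satisfies
$$E_k(u')^2=\sum_{n\ge0}(2n+1)(Q^ne)_\alpha\le2(\Gamma^2e)_\alpha,$$
which is bounded for $\|\theta_k\|\le N$. On this ball $r'=O(u')$ and $y_{k+1}=O(u'\|z_k\|)$. A new estimate in (5) is $O(u'(|u_k|+|r_k|))$, and an old one survives with probability $1-\lambda_j\le\rho^2$ for some $\rho\in(0,1)$.

Put $V(z)=L(|u|+|r|)+\sum_j|\hat d(j)|$. Minkowski's inequality gives

$$\big(E_kV(z'_{k+1})^2\big)^{1/2}\le LK_1+K_1(|u_k|+|r_k|)+\rho\sum_j|\hat d_k(j)|,$$

with $K_1>0$ independent of $L$. Take $L=K_1/\rho$. ■

**Proof of Theorem 2.** Let $G=G_N$ for (a) and $G=G^*$ for (b). By Lemma 1, it suffices to show that almost every path is regular on $G$. Take $V$ from Lemma 2, for the radius $N$ or $h_0$ respectively.

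*Step 1: moments.* We claim that

$$\sup_kE\big[V(z_k)^21_{\{k\in G\}}\big]<\infty.\tag{12}$$

For $G^*$ with the partial reset, this follows from (6). In the other cases, $k+1\in G$ implies that $k\in G$ or $z_{k+1}=0$. Hence $1_{\{k+1\in G\}}V(z_{k+1})\le1_{\{k\in G\}}V(z'_{k+1})$. By (11), the $L^2$ norms $s_k$ of $1_{\{k\in G\}}V(z_k)$ satisfy $s_{k+1}\le\rho s_k+K$, which proves (12).

By (11) and (12), statement (9) applies with $X_{k+1}$ equal to $y_{k+1}$, $z_k$, $z'_{k+1}$ or $V(z'_{k+1})$. Fix a path on which it holds for all four. Then R1) holds, and the rest of the proof is deterministic.

*Step 2: summation by parts.* On a block we have $z_{k+1}=z'_{k+1}$. Put $Z=\sum a_kV(z_k)$. For $\phi(z)=z$ or $\phi(z)=V(z)$, (9) and $a_{k-1}-a_k=o(a_k)$ give

$$\begin{aligned}\sum a_k\big[E_k\phi(z'_{k+1})-\phi(z_k)\big]&=a_{m-1}\phi(z_m)-a_n\phi(z_n)+\sum_{k=n+1}^{m-1}(a_{k-1}-a_k)\phi(z_k)+o(1)\\&=o(1)(1+Z).\end{aligned}\tag{13}$$

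For $\phi=V$, the left side is at most $KT-(1-\rho)Z$ by (11). Therefore

$$Z\le\frac{2K}{1-\rho}\,T+o(1).\tag{14}$$

*Step 3: the linear system.* Fix $\bar\theta$, and consider blocks on which $\|\theta_k-\bar\theta\|\le\delta$. Write $A,b,C$ for the values at $\bar\theta$, and let $\omega(\delta)$ be the largest oscillation of these three functions on that ball. Put $\bar z=\sum a_kz_k$. Apply (13) with $\phi(z)=z$, and (9) with $X=y$. By (10) and (14),

$$\begin{aligned}A\bar z&=Tb+O(\omega(\delta)T)+o(1)(1+T),\\ \theta_m-\theta_n&=-C\bar z+O(\omega(\delta)T)+o(1),\end{aligned}$$

where the constants in $O(\cdot)$ do not depend on $\delta$ or on the block. Eliminating $\bar z$ and using $CA^{-1}b=\tau^2\nabla\eta$ gives

$$\theta_m-\theta_n=-T\,\tau(\bar\theta)^2\nabla\eta(\bar\theta)+O(\omega(\delta)T)+o(1)(1+T).$$

Since $\omega(\delta)\to0$ as $\delta\to0$, this is R2) with $\beta=\tau(\bar\theta)^2$. ■

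Both theorems are now proved. The rest of this section concerns the role of (6).

**Remark 3.** Condition (6) holds if $f$ is bounded and all matrices in the closure of $\{P(\theta)\}$ are irreducible. In that case the first inequality in (11) holds for all $\theta$ with the same constants.

If $f$ does not depend on $\theta$, then (6) is needed only for $\hat d_k$, the form asserted in [6]. Indeed, $y_{k+1}=O(u'\|\hat d_k\|)$ then gives R1) on $G^*$. On $G'=\{k:k-1,k\in G^*\}$, the pair $(u_k,r_k)$ has bounded second moments, so (12) holds and the proof gives R2) on $G'$. Deleting the first time of a block of $G^*$ leaves a block of $G'$, or nothing, and changes $\theta_n$ and $T$ by $o(1)$. So R2) holds on $G^*$.

**Example (the partial reset can fail).** Take any admissible steps $a_k$, and let $d=1$. The states are $\alpha=1$ and $2$, with
$$f(1)=0,\quad f(2)=1,\quad p_{12}=1,\quad p_{21}=1-p_{22}=q(\theta)\in(0,1).$$
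Then $\eta=1/(1+q)$. On $[-1,1]$ let $q=\frac12+\frac18(\theta-2\theta^2)$. With $\theta^*=0$ and $h_0=1$, the inequality in H2) holds and $0\notin J$.

Let $\nu_k\ge1$ be the number of visits to state $2$ in cycle $k$. Given the past, it is geometric with parameter $q(\theta_k)$. Since state $2$ is always visited, the partial reset erases nothing. Start from $\theta_0=2$ and $z_0=0$. Then (4)–(5) give

$$y_1=y_2=0,\qquad y_{k+1}=q'(\theta_k)\,\nu_k\nu_{k-1}\quad(k\ge2).$$

We construct finite sets $\Theta_s$, starting with $\Theta_0=\{2\}$. Given $\Theta_s$, put $M_s=\max\Theta_s$, and prescribe $q'=M_s/a_{2s+2}$ and $q=q_s$ on $\Theta_s$, with $q_s$ chosen below.

If $\theta_{2s+2}\in\Theta_s$ and $\sigma_{2s+2}=s$, then step $2s+2$ is truncated. Thus $\theta_{2s+3}=0$, and the next candidate iterate is $a_{2s+3}\nu_{2s+3}\nu_{2s+2}/8$. This tends to infinity in probability as $q_s\to0$. We can therefore choose $q_s<2^{-s-1}$ and a finite set $\Theta_{s+1}\subset(M_s+1,\infty)$ that contains the candidate with conditional probability at least $1-2^{-s-2}$. On that event the candidate is accepted, so $\theta_{2s+4}\in\Theta_{s+1}$ and $\sigma_{2s+4}=s+1$.

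The prescribed points do not accumulate. Hence $q$ extends to a smooth function $\mathbb R\to(0,1)$ that tends to $0$ at infinity. The set $\eta(J)\cup\{1\}$ is closed, and it has measure zero by Sard's theorem, so it is nowhere dense. All hypotheses of Theorem 2 of [6] are satisfied. Yet with probability at least $1/2$, we have $\theta_k=0\notin J$ for every odd $k\ge3$.

## IV. CONCLUDING REMARKS

The convergence of the potential based algorithm follows from one triangular system, one summation by parts and one crossing argument. Only continuity of the coefficients is used. The example shows that data collected just before a truncation can cause the next truncation, and clearing the whole memory removes this danger.

Two questions are left aside. One is the rate of convergence, which would require quantitative forms of (9) and (13). The other is the case of infinitely many states, where the probabilities $\lambda_j$ are not bounded below and the contraction in (11) needs a substitute.
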